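\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[An information threshold for deterministic diffusion sampling]{An Information Threshold for Deterministic Diffusion Sampling under the Li--Yau Inequality}
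\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion models are trained by minimizing a mean-square score error. This loss controls stochastic generation, but by itself it gives no guarantee for deterministic generation. Since the exact score obeys the Li--Yau inequality, Liu and Zuazua have pointed to the negative part of the divergence as the quantity to regularize. We determine how small the loss must be when the learned score satisfies this inequality, with no other bound on its derivatives.

Consider any data law with finite second moment in dimension $d\geq2$, and a generation interval $[t_*,T]$ with $0<t_*\leq T/2$. To each seed we attach the Li--Yau deficit $\iota$ accumulated along its exact trajectory. Its mean $\cI$ is the mutual information gained during generation. We prove that the worst-case probability of a wrong sample at loss $e^{-\lambda}$ is the probability that $\iota$ exceeds $\lambda$, up to an explicit shift of $\lambda$ and a small additive error. Suppose that $\iota$ concentrates, that $\cI$ dominates $\log d$ and $\log(T/t_*)$, and that the information at time $T$ is $O(\cI)$. Then the critical loss is $\exp(-(1+o(1))\cI)$.

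The matrix form of the inequality says that the learned denoiser is monotone. For fixed $T/t_*$, and up to polynomial factors, it reduces the exponent to the square root of the mutual information. This order is optimal for Gaussian data, where both thresholds persist for scores that are gradients.
\end{abstract}
\maketitle

\section{Introduction}

A score-based diffusion model turns a random seed into a sample by following a learned vector field \cite{song2021sde}. The same field can drive a stochastic differential equation or an ordinary one, called the \emph{probability flow}. With the exact score, the two samplers have the same marginals. With a learned score, they behave very differently.

For the stochastic sampler with diffusion coefficient $\epsilon>0$ and exact initialization, the error in relative entropy is at most
\begin{equation}\label{eq:SDE}
 \frac{(1+\epsilon)^2}{4\epsilon}\,\cL,
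\end{equation}
where $\cL$ is the score-matching loss; see \cite{song2021ml} and \cite[Prop.~4.1]{LZ}. This estimate is empty at $\epsilon=0$, and for good reason. The loss is measured under the noised data law. A deterministic flow can compress its samples into a set that this law barely sees, and can then move them at almost no cost.

Compression is governed by the negative part of the divergence. Liu and Zuazua \cite{LZ} showed that the Li--Yau inequality controls it for the exact score. They proposed divergence-based regularization of learned scores, and left open its effect on sample quality \cite[Sect.~4.3]{LZ}. We study the hard form of the one-sided constraint. \emph{If the learned score satisfies the Li--Yau inequality, how small must the loss be for deterministic generation to be correct?} The answer turns out to be an amount of information.

\subsection{Formulation of the problem}\label{sec:setting}
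Throughout, $d\geq2$ and $u_0$ is a probability measure on $\R^d$ with finite second moment. It may be singular.

\medskip
\noindent\textit{Exact and learned generation.}
Let $u(t)=G_t*u_0$, where $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and let $s=\nabla\log u$. Fix a horizon $T$ and a stopping time $0<t_*\leq T/2$, and set
\[
 \Lambda=\tfrac12\log(T/t_*),\qquad \sigma_*=\sqrt{2t_*}.
\]
A \emph{learned score} is any field $s_\theta:\R^d\times[t_*,T]\to\R^d$ such that $s_\theta$ and $\nabla_xs_\theta$ are continuous. Its loss is
\[
 \cL=\int_{t_*}^T\!\int_{\R^d}|s_\theta-s|^2\,u\,dx\,dt .
\]
Starting from a common seed $x$, we solve, for decreasing $t$,
\[
 \dot X_t=-s(X_t,t),\qquad \dot X^\theta_t=-s_\theta(X^\theta_t,t),\qquad X_T=X_T^\theta=x .
\]
The symbols $\Pp$ and $\E$ refer to $x\sim u(T)$, so that $X_t\sim u(t)$. We measure the error in units of the noise level:
\[
 \cE(x)=\sup_{t_*\leq t\leq T}\frac{|X^\theta_t-X_t|}{\sqrt{2t}},
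\]
with $\cE=\infty$ if $X^\theta$ blows up.

\medskip
\noindent\textit{The constraints.}
For $\kappa\geq0$, we consider the condition
\begin{equation}\label{eq:LY}
 \dv s_\theta(x,t)\geq-\frac{d+\kappa}{2t}\qquad\text{on }\R^d\times[t_*,T].
\end{equation}
The case $\kappa=0$ is the Li--Yau inequality \cite{LY}. Its matrix form, due to Hamilton \cite{Ham}, reads
\begin{equation}\label{eq:H}
 \langle\nabla_xs_\theta(x,t)\,w,w\rangle\geq-\frac{|w|^2}{2t}\qquad\text{for all }x,\ t,\ w .
\end{equation}
Condition \eqref{eq:H} says that the denoiser $x\mapsto x+2t\,s_\theta(x,t)$ is a monotone map. It holds, for example, when the denoiser is the gradient of a smooth input-convex network \cite{ICNN}. The exact score satisfies both conditions, and neither condition refers to the unknown data.

\medskip
\noindent\textit{Information.}
Let $I(t)$ be the mutual information between $V\sim u_0$ and $V+\sqrt{2t}\,Z$, where $Z$ is an independent standard Gaussian vector. The central quantity is the deficit in \eqref{eq:LY} accumulated by the exact score along an exact trajectory:
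\begin{equation}\label{eq:iota}
 \iota(x)=\int_{t_*}^T\Big(\dv s(X_t,t)+\frac{d+\kappa}{2t}\Big)dt .
\end{equation}
Its mean is $\cI=I(t_*)-I(T)+\kappa\Lambda$.

\subsection{Main results}
We prove matching stability and instability results for the constraint \eqref{eq:LY}, and then show how \eqref{eq:H} changes the picture.

\begin{itemize}
\setlength{\itemsep}{0.7em}
\item \textbf{The threshold for arbitrary data (Theorems~\ref{thm:stab}, \ref{thm:conv} and~\ref{thm:threshold}).}
Let $F(\lambda)$ be the supremum of $\Pp(\cE>1)$ over learned scores that satisfy \eqref{eq:LY} and $\cL\leq e^{-\lambda}$. For every data law and every $\eta\in(0,1)$,
\[
 \Pp(\iota\geq\lambda+W)-\eta\leq F(\lambda)\leq\Pp(\iota\geq\lambda-W)+3\eta,
\]
where $W$ is $\sqrt{\Lambda I(t_*)/\eta}$ plus a logarithmic term. Consider a sequence of problems in which $\iota/\cI\to1$ in probability, $I(T)=O(\cI)$ and $\Lambda+\log d=o(\cI)$. Then the critical loss is
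\[
 \cL=\exp\big(-(1+o(1))\,\cI\big).
\]
Above the threshold, the generated law itself can be wrong. The samples can be translated or, for compactly supported data, replaced by those of another data set that carries enough information.

\item \textbf{Monotone denoisers (Theorem~\ref{thm:mono}).}
Under \eqref{eq:H}, for every data law and at a fixed confidence level, a loss of order
\[
 \exp\big(-C\sqrt{\Lambda(1+I(t_*))}\big)
\]
suffices, up to a factor polynomial in $d$, $\Lambda$ and $I(t_*)$.

\item \textbf{Optimality among gradient scores (Theorem~\ref{thm:gauss}).}
Take standard Gaussian data, fix $t_*$ and $T$, and let $d$ be large. There is a gradient score satisfying \eqref{eq:H}, with loss at most $e^{-c\sqrt d}$, that sends almost all samples to distance at least $e^{c\sqrt d}$. Thus the square root cannot be improved. For these data, the threshold $e^{-\cI}$ under \eqref{eq:LY} with $\kappa=0$ also persists for gradient scores.
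\end{itemize}

In fixed dimension, we also obtain convergence in probability at a power rate in $\cL$ for every compactly supported data law. The exponent depends only on $\kappa$ and on the covering dimension of the support (Corollary~\ref{cor:fixed}).

\subsection{Related work and our contribution}\leavevmode

\medskip
\noindent\textit{Guarantees for the probability flow.}
The usual Wasserstein estimates rest on Gr\"onwall's lemma and on an \emph{upper} bound for the expansion of the learned field \cite{AV,BDD,BD}. Estimates in total variation or relative entropy use an accurate Jacobian \cite{LWCC}, bounds on two derivatives of the learned score \cite{HHL}, or H\"older continuity of the divergence together with Lipschitz bounds \cite{CFM}. Another approach inserts stochastic corrector steps \cite{CCLLLS}. Conditions \eqref{eq:LY} and \eqref{eq:H} are bounds from the opposite side, and they leave the expansion of the learned flow unrestricted.

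It is known that the loss alone does not suffice. See \cite{LWCC} for an example in total variation, and \cite{Zhou} for the divergence of discretized samplers in Wasserstein distance. To our knowledge, the accuracy required under \eqref{eq:LY} or \eqref{eq:H} had not been determined, even for Gaussian data.

\medskip
\noindent\textit{Transport with rough fields.}
Comparing two flows through the regularity of one field and a compression bound for the other is a principle of the DiPerna--Lions theory \cite{DL}. Crippa and De Lellis \cite{CDL} made it quantitative, with a logarithmic modulus for Sobolev fields. Cont \cite{Cont1,Cont2} studies probability flows in this framework, including the role of one-sided divergence bounds and the singularity at the data endpoint. Theorem~\ref{thm:stab} uses the same principle seed by seed. The new points are that the relevant compression is $e^{\iota}$, and that this factor is attained for every data law.

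The construction that attains it moves small balls rigidly. It is related in spirit to Shnirelman's approximation of generalized flows \cite{Shn}, and to the cheap transport of concentrated densities in \cite{MS,BCD}. Pointwise bounds for monotone maps in terms of integral norms are classical \cite{BJR}, but their exponents degenerate with the dimension. The proof of Theorem~\ref{thm:mono} replaces them by a Gaussian average.

\medskip
\noindent\textit{Information along the heat flow.}
The formula for $\E\iota$ is the I-MMSE relation \cite{GSV}. The square-root bound on the expansion of the exact flow comes from the covariance identity of stochastic localization \cite{EM,BBDD}. That identity has been used in a similar way in recent sampling analyses; see \cite{GJ} and the references there. We claim no novelty for these two facts.

\subsection{Organization}
Section~\ref{sec:LY} states the results under the Li--Yau inequality. Section~\ref{sec:matrix} treats monotone denoisers and gradient scores. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

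\section{The Li--Yau inequality and the information threshold}\label{sec:LY}

We keep the assumptions of Section~\ref{sec:setting}. For $\eta\in(0,1)$, all polynomial factors are expressed through
\begin{equation}\label{eq:N}
 N=\frac{d+\kappa+\Lambda+I(t_*)}{\eta}.
\end{equation}
The letter $C$ denotes a universal constant, unless a dependence is indicated. The norm $\|\cdot\|$ of a matrix is its operator norm.

\subsection{Information and expansion along a trajectory}
Besides $\iota$, we need the accumulated expansion rate of the exact flow,
\[
 \Gamma(x)=\int_{t_*}^T\Big\|\nabla_xs(X_t,t)+\frac{\Id}{2t}\Big\|\,dt .
\]

\begin{prop}[Mean information and mean expansion]\label{prop:info}
One has $0\leq\Gamma\leq\iota-\kappa\Lambda$, and
\[
 \cI:=\E\iota=I(t_*)-I(T)+\kappa\Lambda\leq(d+\kappa)\Lambda,
 \qquad \E\Gamma^2\leq\Lambda\,I(t_*).
\]
\end{prop}
\begin{proof}
See Section~\ref{sec:heat}.
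\end{proof}

\subsection{Stability below the threshold}
The next theorem is a counterpart of \eqref{eq:SDE} at $\epsilon=0$.

\begin{thm}[Stability]\label{thm:stab}
If $s_\theta$ satisfies \eqref{eq:LY}, then for all $M\in\R$ and $\eta\in(0,1)$,
\[
 \Pp\big(\cE>\eta,\ \iota+\Gamma\leq M\big)\leq\eta+CN^6e^{M}\cL .
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-stab}.
\end{proof}

\begin{rem}[Generated laws and initialization]
Since $X_{t_*}\sim u(t_*)$, a bound on $\cE$ gives a coupling of the generated law with the noised data law. If the seed is drawn from another density $v_T$, such as a Gaussian, each probability changes by at most $\|v_T-u(T)\|_{L^1}$.
\end{rem}

\subsection{Instability above the threshold}
The factor $e^M$ is necessary for every data law.

\begin{thm}[Instability]\label{thm:conv}
Let $M\in\R$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[\emph{(i)}] For every $a\in\R^d$ there is a smooth score $s_\theta$ satisfying \eqref{eq:LY}, with
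\[
 \cL\leq CN^3(1+|a|^2)\,e^{-M},
\]
such that
\[
 \Pp\big(\iota\geq M,\ |X^\theta_{t_*}-X_{t_*}-\sigma_*a|>\eta\sigma_*\big)\leq\eta .
\]
\item[\emph{(ii)}] Suppose that $u_0$ and a second data law $\tilde u_0$ are supported in $B(0,R)$, and that $M\leq(d+\kappa)\Lambda$. Let $\tilde X_t$ and $\tilde\iota$ be the exact trajectory and the deficit \eqref{eq:iota} of $\tilde u_0$, for the same seed $x\sim u(T)$. There is a smooth score $s_\theta$ satisfying \eqref{eq:LY}, whose loss with respect to $u_0$ obeys
\[
 \cL\leq CN^7\,\frac{T}{t_*}\Big(1+\frac{R^2}{t_*}\Big)e^{-M},
\]
such that
\[
 \Pp\big(\min(\iota,\tilde\iota)\geq M,\ |X^\theta_{t_*}-\tilde X_{t_*}|>\eta\sigma_*\big)\leq\eta .
\]
\end{enumerate}
In both cases, $s_\theta=s$ outside a compact set.
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-conv}.
\end{proof}

\begin{rem}[No constraint]\label{rem:free}
Since $\iota,\tilde\iota\geq\kappa\Lambda$, we may take $M=\kappa\Lambda$ and let $\kappa\to\infty$. Thus, without a divergence bound, a score with arbitrarily small loss for one compactly supported data law can reproduce the sampler of any other, to any accuracy in probability.
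\end{rem}

\subsection{The threshold}
Recall that $F(\lambda)$ is the supremum of $\Pp(\cE>1)$ over the learned scores that satisfy \eqref{eq:LY} and $\cL\leq e^{-\lambda}$.

\begin{thm}[Information threshold]\label{thm:threshold}
For all $\lambda\in\R$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:twosided}
 \Pp\big(\iota\geq\lambda+C\log N\big)-\eta
 \leq F(\lambda)\leq
 \Pp\Big(\iota\geq\lambda-C\log N-\sqrt{\Lambda I(t_*)/\eta}\Big)+3\eta .
\end{equation}
Moreover, consider a sequence of problems $(d,u_0,t_*,T,\kappa)$ along which
\begin{equation}\label{eq:regime}
 \Lambda+\log d=o(\cI),\qquad I(T)=O(\cI),\qquad \iota/\cI\to1\ \text{ in probability}.
\end{equation}
Then the following hold for every fixed $\gamma>0$.
\begin{enumerate}
\item[\emph{(i)}] If $\gamma>1$, then $\cE\to0$ in probability for all scores satisfying \eqref{eq:LY} and $\cL\leq e^{-\gamma\cI}$.
\item[\emph{(ii)}] Let $\gamma<1$, and let the vectors $a\in\R^d$ satisfy $\log(1+|a|)=o(\cI)$. Far enough along the sequence, there are smooth scores satisfying \eqref{eq:LY} and $\cL\leq e^{-\gamma\cI}$ for which $|\sigma_*^{-1}(X^\theta_{t_*}-X_{t_*})-a|\to0$ in probability.
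\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-threshold}.
\end{proof}

\begin{rem}[Product data]
Let $u_0=\nu^{\otimes d}$, where $\nu$ is compactly supported and is not a point mass. Fix $t_*$ and $T$, and take $\kappa=0$. The flow acts coordinatewise. Hence $\Gamma$ is bounded uniformly in $d$, and $\iota$ is a sum of $d$ independent, identically distributed, bounded positive variables. So \eqref{eq:regime} holds as $d\to\infty$. Each summand tends to zero as its coordinate tends to infinity, so its variance is positive. Theorems~\ref{thm:stab} and~\ref{thm:conv}(i) and the central limit theorem then give the profile of the transition:
\[
 F\big(\cI+z\sqrt{\operatorname{Var}\iota}\,\big)\longrightarrow\frac1{\sqrt{2\pi}}\int_z^\infty e^{-r^2/2}\,dr,\qquad z\in\R .
\]
\end{rem}

In fixed dimension, the natural limit is $t_*\to0$.

\begin{cor}[Power rates in fixed dimension]\label{cor:fixed}
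Fix $d$, $T$, $\kappa$ and a compactly supported $u_0$. Let $k\geq0$ and $t_*\to0$.
\begin{enumerate}
\item[\emph{(i)}] Suppose that the support of $u_0$ can be covered by $O(r^{-k})$ balls of radius $r$ as $r\to0$. If $\gamma>2k+\kappa$, then \eqref{eq:LY} and $\cL\leq\sigma_*^{\gamma}$ imply that $\cE\to0$ in probability.
\item[\emph{(ii)}] Suppose that $\sup_xu_0(B(x,r))=O(r^k)$. If $\gamma<k+\kappa$, there are smooth scores satisfying \eqref{eq:LY} and $\cL\leq\sigma_*^\gamma$ for which $\Pp(\cE>1)\to1$.
\end{enumerate}
\end{cor}
\begin{proof}
See Section~\ref{sec:proof-threshold}.
\end{proof}

By the length estimate in \cite[Sect.~5.4]{LZ}, the limit $X_0\sim u_0$ exists almost surely and $\E|X_{t_*}-X_0|\leq\sqrt d\,\sigma_*$. Thus, in case (i), a loss at most $\delta$ and the choice $\sigma_*=\delta^{1/\gamma}$ give $|X^\theta_{t_*}-X_0|=O(\delta^{1/\gamma})$ in probability. This regime is not covered by \eqref{eq:regime}, and we do not close the gap between $k+\kappa$ and $2k+\kappa$.

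\section{Monotone denoisers and gradient scores}\label{sec:matrix}

In this section $\kappa=0$. The scores of Theorem~\ref{thm:conv} carry small clusters of samples through a background that does not follow them. A monotone field cannot do this, because it must also push what lies in front of a cluster. This improves the exponent from the information to its square root.

\begin{thm}[Stability for monotone denoisers]\label{thm:mono}
If $s_\theta$ satisfies \eqref{eq:H}, then for all $M\geq1$, $G\geq0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:mono1}
 \Pp\big(\cE>\eta,\ \iota\leq M,\ \Gamma\leq G\big)\leq\eta+CN^{10}e^{C(\sqrt M+G)}\cL .
\end{equation}
In particular,
\begin{equation}\label{eq:mono2}
 \Pp(\cE>\eta)\leq3\eta+CN^{10}\exp\Big(C\sqrt{\Lambda(1+I(t_*))/\eta}\Big)\,\cL .
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-mono}.
\end{proof}

One might hope that a polynomially small loss is enough for simple data, or when the learned score is a gradient. The next theorem rules out both.

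\begin{thm}[Gradient scores for Gaussian data]\label{thm:gauss}
Let $u_0$ be the standard Gaussian law on $\R^d$, and fix $t_*$, $T$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $d$, each of the following two classes contains a smooth gradient field $s_\theta$ with
\[
 \Pp\big(|X^\theta_{t_*}|\geq e^{c\sqrt d}\big)\geq1-1/d:
\]
\begin{enumerate}
\item[\emph{(i)}] the scores satisfying \eqref{eq:LY} with $\kappa=0$, and $\cL\leq e^{-\gamma\cI}$;
\item[\emph{(ii)}] the scores satisfying \eqref{eq:H} and $\cL\leq e^{-c\sqrt d}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-gauss}.
\end{proof}

\begin{rem}[Four regimes]
For these data, $\iota=\cI=d\Theta$ and $\Gamma=\Theta$, where $\Theta>0$ depends only on $t_*$ and $T$. By \eqref{eq:SDE}, a loss $o(1)$ suffices for stochastic generation with fixed $\epsilon$. For deterministic generation, the required value of $\log(1/\cL)$ is of exact order $\sqrt d$ under \eqref{eq:H}, and it is $(1+o(1))d\Theta$ under \eqref{eq:LY}. Without a constraint, no finite value is enough, by Theorem~\ref{thm:conv}(i) with $\kappa\to\infty$.
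\end{rem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Similarity variables and heat-flow estimates}\label{sec:heat}
Set $\sigma=\sqrt{2t}$, $\tau=\frac12\log(T/t)$ and $y=x/\sigma$. Generation runs from $\tau=0$ to $\tau=\Lambda$. Let $\mu_\tau$ be the law of $V/\sigma$ for $V\sim u_0$. The rescaled density is
\[
 p_\tau(y)=\sigma^du(\sigma y,t)=(2\pi)^{-d/2}e^{-\ell(y,\tau)},\qquad
 \ell(y,\tau)=-\log\int e^{-|y-v|^2/2}\,d\mu_\tau(v)\geq0 .
\]
Define
\[
 b=y+\sigma s(\sigma y,t),\qquad b_\theta=y+\sigma s_\theta(\sigma y,t),\qquad f=b_\theta-b,\qquad A=\nabla_yb .
\]
Then $\partial_\tau p+\dv(bp)=0$. The curves $Y_\tau=X_t/\sigma$ and $Y^\theta_\tau=X^\theta_t/\sigma$ are trajectories of $b$ and $b_\theta$, and we regard them as functions of the seed $y\sim p_0$. We have
\[
 \cL=\int_0^\Lambda\!\int|f|^2p_\tau\,dy\,d\tau,\qquad \cE=\sup_{0\leq\tau\leq\Lambda}|Y^\theta_\tau-Y_\tau| .
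\]
Condition \eqref{eq:LY} becomes $\dv b_\theta\geq-\kappa$, and \eqref{eq:H} says that $b_\theta(\cdot,\tau)$ is monotone. Finally, $\iota=\iota_\Lambda$ and $\Gamma=\Gamma_\Lambda$, where
\[
 \iota_\tau=\int_0^\tau\big(\tr A(Y_r,r)+\kappa\big)dr,\qquad \Gamma_\tau=\int_0^\tau\|A(Y_r,r)\|\,dr .
\]
We often omit the time argument.

\begin{lem}[Estimates for the exact flow]\label{lem:heat}\leavevmode
\begin{enumerate}
\item[\emph{(i)}] The matrix $A$ is symmetric and nonnegative, $\tr A\leq2\ell$, and $|b-y|=|\nabla\ell|\leq\sqrt{2\ell}$. In particular, $\sqrt{2\ell}$ is $1$-Lipschitz in $y$.
\item[\emph{(ii)}] If $\ell(y,\tau)\leq N$ and $|w|\leq N^{-1/2}$, then
\[
 p_\tau(y)\leq Cp_\tau(y+w),\qquad \|A(y+w)-A(y)\|\leq CN^{3/2}|w| .
\]
\item[\emph{(iii)}] For $\tau\geq0$, the map $Y_\tau$ is a diffeomorphism of $\R^d$ with $|Y_\tau(y)-Y_\tau(y')|\geq|y-y'|$, and
\begin{equation}\label{eq:jac}
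 \ell(Y_\tau,\tau)-\ell(y,0)=\log\det DY_\tau=\iota_\tau-\kappa\tau .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Let $d\pi(v)=e^{\ell(y,\tau)-|y-v|^2/2}d\mu_\tau(v)$. Differentiation shows that $b$, $A$ and $\nabla A$ are the mean, the covariance and the third central moment of $\pi$. Since $\int e^{|y-v|^2/2}d\pi=e^\ell$, Jensen's inequality gives
\[
 \tr A+|b-y|^2=\int|y-v|^2d\pi\leq2\ell .
\]
This proves (i). Markov's inequality gives $\pi(|y-v|^2/2>\ell+r)\leq e^{-r}$. Hence $\int|v-b|^3d\pi\leq8\int|v-y|^3d\pi\leq C(1+\ell)^{3/2}$. Under the assumptions of (ii), part (i) gives $\ell\leq\ell(y)+C$ on the segment $[y,y+w]$. Both estimates in (ii) follow.

Along a trajectory, the continuity equation gives $\frac d{d\tau}\ell(Y_\tau,\tau)=\tr A\leq2\ell$. As $|b|\leq|y|+\sqrt{2\ell}$, there is no blow-up for increasing $\tau$. The monotonicity of $b$ excludes blow-up for decreasing $\tau$, and shows that distances do not decrease with $\tau$. Identity \eqref{eq:jac} is Liouville's formula.
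\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
The first claim follows from $\|A\|\leq\tr A$. By \eqref{eq:jac}, $Y_\tau\sim p_\tau$. The information $I(t)$ is the entropy of $p_\tau$ minus that of the standard Gaussian law. It is finite because $u_0$ has a second moment. Thus
\begin{equation}\label{eq:meanl}
 \E\,\ell(Y_\tau,\tau)=I(t)+d/2,
\end{equation}
and \eqref{eq:jac} gives the formula for $\E\iota$.

For $\tau\in\R$, put $m(\tau)=\int\tr A\;p_\tau\,dy$. This is the least mean-square error in estimating $V/\sigma$ from $V/\sigma+Z$. Hence $m\leq d$, which bounds $\cI$, and $m(\tau)\to0$ as $\tau\to-\infty$. Since $T$ is arbitrary and $I\geq0$, the formula for $\E\iota$ also gives $\int_{-\infty}^\Lambda m\leq I(t_*)$.

We now use the covariance identity \cite{EM,BBDD}: the matrix $\Sigma_q=\operatorname{Cov}(V\mid V+q^{-1/2}Z)$ satisfies $\frac d{dq}\E\tr\Sigma_q=-\E\tr\Sigma_q^2$. For $q=\sigma^{-2}$ we have $A=q\Sigma_q$ and $dq/d\tau=2q$. Therefore $m'=2m-2\int\tr A^2\,p_\tau\,dy$, and
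\[
 \int_{-\infty}^\Lambda\!\int\tr A^2\;p_\tau\,dy\,d\tau=\int_{-\infty}^\Lambda m\,d\tau-\frac{m(\Lambda)}2\leq I(t_*).
\]
The Cauchy--Schwarz inequality in $\tau$ gives $\E\Gamma^2\leq\Lambda I(t_*)$.
\end{proof}

By \eqref{eq:jac}, $\ell$ does not decrease along exact trajectories. Together with \eqref{eq:meanl} and Markov's inequality, this gives
\begin{equation}\label{eq:Omega}
 \Pp(\Omega)\geq1-\eta,\qquad
 \Omega:=\{\ell(Y_\Lambda,\Lambda)<N\}=\{\ell(Y_\tau,\tau)<N\text{ for all }\tau\in[0,\Lambda]\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{sec:proof-stab}
Let $z_\tau=Y^\theta_\tau-Y_\tau$ and $h=N^{-5/2}\leq\eta$. By \eqref{eq:Omega}, it suffices to estimate the probability of
\[
 B=\Omega\cap\{\cE>\eta,\ \iota+\Gamma\leq M\}.
\]
For $y\in B$, there is a first time $\tau_1(y)\leq\Lambda$ at which $|z_\tau|=h$.

\medskip
\noindent\textbf{Step 1 (The cost of leaving a tube).}
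For $\tau\leq\tau_1$, Lemma~\ref{lem:heat}(ii) gives
\[
 |z_\tau'|\leq\big(\|A(Y_\tau)\|+C/N\big)|z_\tau|+|f(Y^\theta_\tau)| .
\]
Since $\Lambda\leq N$, Gr\"onwall's lemma yields
\[
 h\leq C\int_0^{\tau_1}e^{\Gamma-\Gamma_\tau}|f(Y^\theta_\tau)|\,d\tau .
\]
The difference $\Gamma-\Gamma_\tau$ is at most $\Gamma$ and at most $\iota-\iota_\tau$. Hence $2(\Gamma-\Gamma_\tau)\leq M-\iota_\tau$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:exit}
 h^2\leq C\Lambda e^M\int_0^{\tau_1}e^{-\iota_\tau}|f(Y^\theta_\tau)|^2\,d\tau .
\end{equation}

\medskip
\noindent\textbf{Step 2 (Comparison with the loss).}
The map $Y^\theta_\tau$ is injective and $C^1$ on its open domain of definition. Condition \eqref{eq:LY} gives $\det DY^\theta_\tau\geq e^{-\kappa\tau}$. For $y\in B$ and $\tau\leq\tau_1(y)$, identity \eqref{eq:jac} and Lemma~\ref{lem:heat}(ii) therefore give
\[
 p_0(y)\,e^{-\iota_\tau}=e^{-\kappa\tau}p_\tau(Y_\tau)\leq Cp_\tau(Y^\theta_\tau)\det DY^\theta_\tau .
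\]
Multiply \eqref{eq:exit} by $p_0(y)$, integrate over $B$, and change variables at each fixed $\tau$. We obtain $h^2\,\Pp(B)\leq C\Lambda e^M\cL$. Thus $\Pp(B)\leq CN^6e^M\cL$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:proof-conv}
The next lemma shows that the comparison in Step~2 above can be reversed, up to a polynomial factor.

\begin{lem}[Steering]\label{lem:steer}
Let $U\subset\R^d$ be bounded and open. Let $S_\tau(y)$ be smooth on $\R^d\times[0,\Lambda]$, with $S_0(y)=y$ and $|S_\tau(y)-S_\tau(y')|\geq|y-y'|$. Set
\[
 \mathcal A=\int_0^\Lambda\!\int_U|\partial_\tau S_\tau-b(S_\tau,\tau)|^2\,p_\tau(S_\tau)\,e^{-\kappa\tau}\,dy\,d\tau .
\]
For all $\eta\in(0,1)$ and $\delta>0$ there is a smooth field $f$, compactly supported in $\R^d\times[0,\Lambda]$, such that $b_\theta=b+f$ satisfies $\dv b_\theta\geq-\kappa$ and
\[
 \cL\leq\frac{64d^2}{\eta^2}\,\mathcal A+\delta,\qquad
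 \Pp\big(y\in U,\ |Y^\theta_\Lambda-S_\Lambda|>\eta\big)\leq\eta .
\]
\end{lem}
\begin{proof}
\textbf{Step 1 (Moving balls).}
Let $\omega=\eta/(4d)$ and $\beta=\kappa/d$, and let $r>0$ be small. By Vitali's theorem, there are finitely many disjoint closed balls $B_i=\overline B(y_i,r_i)\subset U$, with $r_i\leq r$, that cover $U$ up to probability $\eta/2$. Call $B(y_i,(1-\omega)r_i)$ the core of $B_i$. The rest of $B_i$ has relative volume at most $\eta/4$. For small $r$, the density $p_0$ varies by a factor at most two on each ball. Hence the cores cover $U$ up to probability $\eta$.

Let $B_i(\tau)$ be the closed ball with center $c_i(\tau)=S_\tau(y_i)$ and radius $e^{-\beta\tau}r_i$. These balls are disjoint at each time, because $S_\tau$ does not decrease distances. Define
\[
 w_i(y,\tau)=c_i'-\beta(y-c_i)-b(y,\tau).
\]
Then $\dv w_i=-q$, where $q=\kappa+\tr A$. Either $q$ vanishes identically, which happens when $u_0$ is a point mass and $\kappa=0$, or $q$ is positive everywhere.

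\medskip
\noindent\textbf{Step 2 (A cutoff that preserves the divergence bound).}
Choose a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1-\omega]$, $\chi=0$ on a neighborhood of $[1,\infty)$, and $|\chi'|\leq2/\omega$. Write $\rho=e^{\beta\tau}|y-c_i|/r_i$ and set
\[
 \Pi_i=c_i+\chi(\rho)(y-c_i),\qquad f_i=\adj(D\Pi_i)\;w_i\circ\Pi_i ,
\]
where $\adj$ is the adjugate matrix. The symmetric matrix $D\Pi_i$ has the radial eigenvalue $\chi+\rho\chi'$, and the eigenvalue $\chi$ with multiplicity $d-1$. Since $d\geq2$, the smooth field $f_i$ is supported in $B_i(\tau)$. It equals $w_i$ where $\rho\leq1-\omega$, and
\begin{equation}\label{eq:fi}
 |f_i|\leq\frac2\omega\sup_{B_i(\tau)}|w_i| .
\end{equation}
The Piola identity, which holds for all smooth maps, gives
\[
 \dv f_i=-\det D\Pi_i\;\;q\circ\Pi_i,\qquad\text{where}\quad \det D\Pi_i\leq\chi^d\leq e^{\chi-1}.
\]
All the balls lie in a compact convex set that does not depend on $r$. If $q>0$, let $K$ be a Lipschitz constant of $\log q$ in $y$ on that set, and require $Kr\leq1$. On $B_i(\tau)$ we have $|\Pi_i-y|\leq(1-\chi)r$, so $q\circ\Pi_i\leq e^{1-\chi}q$. Thus $\dv f_i\geq-q$ in all cases. Since the supports are disjoint, $f=\sum_if_i$ satisfies $\dv(b+f)\geq-\kappa$.

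\medskip
\noindent\textbf{Step 3 (Trajectories and loss).}
For $y$ in the core of $B_i$, the learned trajectory is
\[
 Y^\theta_\tau(y)=c_i(\tau)+e^{-\beta\tau}(y-y_i).
\]
It lies within $O(r)$ of $S_\tau(y)$. This gives the probability estimate for small $r$. By \eqref{eq:fi},
\[
 \cL\leq\frac{64d^2}{\eta^2}\int_0^\Lambda\sum_i|B_i|\,e^{-\kappa\tau}\sup_{B_i(\tau)}|w_i|^2\,\sup_{B_i(\tau)}p_\tau\;d\tau .
\]
By uniform continuity on compact sets, the last integral is at most $\mathcal A+o(1)$ as $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
It is enough to bound the two probabilities by $4\eta$, since replacing $\eta$ by $\eta/4$ only changes the constants. Let $\Delta=1/(4N)$ and $\Lambda_1=\Lambda-\Delta>0$. Since $m\leq d$, we have $\E(\iota-\iota_{\Lambda_1})\leq(d+\kappa)\Delta\leq\eta$. Choose $R_0$ with $\Pp(|y|\geq R_0)\leq\eta$, and put
\[
 U=\Omega\cap\{|y|<R_0\}\cap\{\iota_{\Lambda_1}>M-1\}.
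\]
This set is bounded and open, and $\Pp(\iota\geq M,\ y\notin U)\leq3\eta$.

We apply Lemma~\ref{lem:steer} with $S_\tau=Y_\tau$ for $\tau\leq\Lambda_1$. This interval contributes nothing to $\mathcal A$. On $[\Lambda_1,\Lambda]$ we shall ensure that
\begin{equation}\label{eq:sparse}
 e^{\kappa\tau}\det DS_\tau\geq e^{M-2}\quad\text{on }U.
\end{equation}
A change of variables then gives $\int_Up_\tau(S_\tau)e^{-\kappa\tau}dy\leq e^{2-M}$. Taking $\delta=e^{-M}$ and using $d/\eta\leq N$, we obtain
\begin{equation}\label{eq:lossS}
 \cL\leq CNe^{-M}\Big(1+\sup_{U\times[\Lambda_1,\Lambda]}|\partial_\tau S_\tau-b(S_\tau)|^2\Big).
\end{equation}

\medskip
\noindent\textbf{Step 1 (Translation).}
Take $S_\tau=Y_\tau+\phi(\tau)a$, where $\phi$ is smooth, $\phi=0$ on $[0,\Lambda_1]$, $\phi(\Lambda)=1$ and $0\leq\phi'\leq CN$. This map does not decrease distances, and \eqref{eq:sparse} follows from \eqref{eq:jac}. On $U$, Lemma~\ref{lem:heat}(i) gives
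\[
 |\partial_\tau S_\tau-b(S_\tau)|\leq\phi'|a|+|b(Y_\tau+\phi a)-b(Y_\tau)|\leq CN|a|+2|a|+2\sqrt{2N}.
\]
Assertion (i) follows from \eqref{eq:lossS}.

\medskip
\noindent\textbf{Step 2 (Replacement of the data).}
Let $\bar R=R/\sigma_*$. Both exact fields are bounded by $\bar R$, and $\E|y|^2\leq d+\bar R^2$. We may therefore take $R_0=\sqrt N(1+\bar R)$. Replace $U$ by $U\cap\{\tilde\iota>M-1\}$, and let $\tilde Y$ be the rescaled exact flow of $\tilde u_0$.

Divide $[\Lambda_1,\Lambda]$ into four equal parts. Take $S_\tau=e^{\phi(\tau)}Y_{\psi(\tau)}$ on the first two, and $S_\tau=e^{\phi(\tau)}\tilde Y_{\psi(\tau)}$ on the last two. The functions $\phi$ and $\psi$ are chosen as follows.
\begin{enumerate}
\item The clock $\psi$ continues $\psi(\tau)=\tau$ and comes to rest in $[\Lambda_1,\Lambda]$, while $\phi$ rises from $0$ to $\Lambda$.
\item With $\phi=\Lambda$, the clock $\psi$ decreases to $0$.
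\item With $\phi=\Lambda$, the clock $\psi$ increases from $0$ to $\Lambda$.
\item With $\psi=\Lambda$, the function $\phi$ decreases to $0$.
\end{enumerate}
We take $\phi$ and $\psi$ smooth, constant near the three inner junctions, and with derivatives bounded by $CN^2$. Since $Y_0=\tilde Y_0$, the family $S_\tau$ is smooth. Each $S_\tau$ does not decrease distances, and $S_\Lambda=\tilde Y_\Lambda$.

The quantity $\kappa\tau+\log\det DS_\tau$ is at least $\iota_{\Lambda_1}$ in the first part, at least $(d+\kappa)\Lambda-1$ in the next two, and at least $\tilde\iota-1$ in the last. This proves \eqref{eq:sparse}. On $U$, both flows are bounded by $R_0+\Lambda\bar R$. Hence
\[
 |\partial_\tau S_\tau-b(S_\tau)|\leq Ce^\Lambda N^3(1+\bar R).
\]
Since $e^{2\Lambda}=T/t_*$, assertion (ii) follows from \eqref{eq:lossS}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:fixed}}\label{sec:proof-threshold}

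\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Note that $N\geq2/\eta$. By Proposition~\ref{prop:info}, $\Gamma\leq\sqrt{\Lambda I(t_*)/\eta}$ with probability at least $1-\eta$. Let $\cL\leq e^{-\lambda}$, and apply Theorem~\ref{thm:stab} with $M=\lambda-C'\log N$. For $C'$ large, the last term in that theorem is at most $\eta$. This proves the upper bound in \eqref{eq:twosided}, even for $\Pp(\cE>\eta)$. The lower bound is Theorem~\ref{thm:conv}(i) with $|a|=2$ and $M=\lambda+C'\log N$.

Under \eqref{eq:regime}, we have $\cI\to\infty$ and $\kappa+I(t_*)=O(\cI)$. For fixed $\eta$, both $\log N$ and $\sqrt{\Lambda I(t_*)/\eta}$ are therefore $o(\cI)$. The upper bound gives $\limsup\Pp(\cE>\eta)\leq3\eta$ for every $\eta$, which proves (i). For (ii), use Theorem~\ref{thm:conv}(i) with $\eta=1/\cI$ and $M=(1+\gamma)\cI/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
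Here constants may depend on $d,T,\kappa$ and $u_0$. We have $\sigma_*=\sqrt{2T}e^{-\Lambda}$ and $N=O(\Lambda/\eta)$. Take $\eta=1/\Lambda$.

In case (i), the support of $\mu_\Lambda$ splits into $n=O(e^{k\Lambda})$ pieces, of masses $m_j$, contained in unit balls with centers $v_j$. Then $e^{-\ell(y,\Lambda)}\leq C\sum_jm_je^{-|y-v_j|^2/4}$, and
\[
 \E\,e^{\ell(Y_\Lambda,\Lambda)/2}=(2\pi)^{-d/2}\int e^{-\ell/2}dy\leq C\sum_j\sqrt{m_j}\leq C\sqrt n .
\]
By \eqref{eq:jac}, $\iota+\Gamma\leq2\ell(Y_\Lambda,\Lambda)+\kappa\Lambda$. Hence $\Pp(\iota+\Gamma>\gamma'\Lambda)\to0$ for $2k+\kappa<\gamma'<\gamma$. Theorem~\ref{thm:stab} with $M=\gamma'\Lambda$ gives the claim.

In case (ii), integrating the mass bound against the Gaussian kernel gives $e^{-\ell(y,\Lambda)}\leq Ce^{-k\Lambda}$. Thus $\iota\geq(k+\kappa)\Lambda-\ell(y,0)-C$. Apply Theorem~\ref{thm:conv}(i) with $|a|=2$ and $M=\gamma'\Lambda$, where $\gamma<\gamma'<k+\kappa$.
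\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}\label{sec:proof-mono}
Let $z=Y^\theta_\tau-Y_\tau$, $h=N^{-4}$ and $\lambda=\sqrt M$. Let $\mathsf g_\alpha$ be the centered Gaussian density with covariance $\alpha^2\Id$, and define
\[
 H_\alpha(y,\tau)^2=\int_{|w|\leq N^{-1/2}}|f(y+w,\tau)|^2\,\mathsf g_\alpha(w)\,dw .
\]
Since $Y_\tau\sim p_\tau$, Lemma~\ref{lem:heat}(ii) gives
\begin{equation}\label{eq:Halpha}
 \E\big[\mathbf 1_\Omega H_\alpha(Y_\tau,\tau)^2\big]\leq C\int|f|^2p_\tau\,dy .
\end{equation}
We use monotonicity to bound the error at the learned position by these averages, which are centered at the exact position.

\medskip
\noindent\textbf{Step 1 (Averaging the monotonicity inequality).}
Fix a seed in $\Omega$ and a time at which $0<|z|\leq h$. Write $Y=Y_\tau$, and let $\alpha$ satisfy
\begin{equation}\label{eq:alpha}
 |z|\leq\alpha\sqrt\lambda\leq2|z| .
\end{equation}
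Let $\zeta$ be a standard Gaussian vector conditioned on $|\zeta|^2\leq2d$. It has mean zero, covariance at most $\Id$, and density at most $2\mathsf g_1$. Put $w=2z+\alpha\zeta$. Both $|w|$ and $|z+\alpha\zeta|$ are at most $5\sqrt N|z|\leq N^{-1/2}$.

By monotonicity, $\langle b_\theta(Y+w)-b_\theta(Y+z),z+\alpha\zeta\rangle\geq0$. We average over $\zeta$ and subtract $\langle b(Y),z\rangle$. This gives
\begin{equation}\label{eq:avg}
 \langle z',z\rangle\leq\E_\zeta\langle b(Y+w)-b(Y),z+\alpha\zeta\rangle+5\sqrt N|z|\;\E_\zeta|f(Y+w)| .
\end{equation}
By Lemma~\ref{lem:heat}(ii), the first term on the right is at most
\[
 2\|A(Y)\||z|^2+\alpha^2\tr A(Y)+CN^3|z|^3 .
\]
For the second term, the Cauchy--Schwarz inequality gives
\[
 \E_\zeta|f(Y+w)|\leq2H_\alpha(Y)\Big(\int\frac{\mathsf g_\alpha(v-2z)^2}{\mathsf g_\alpha(v)}\,dv\Big)^{1/2}=2e^{2|z|^2/\alpha^2}H_\alpha(Y).
\]
Inserting \eqref{eq:alpha} and $|z|\leq N^{-4}$ in \eqref{eq:avg}, we find, with a universal $C_0$,
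\begin{equation}\label{eq:zode}
 \frac{d|z|}{d\tau}\leq\Big(2\|A(Y)\|+\frac4\lambda\tr A(Y)+\frac{C_0}N\Big)|z|+10\sqrt Ne^{2\lambda}H_\alpha(Y).
\end{equation}

\medskip
\noindent\textbf{Step 2 (Integration over finitely many scales).}
Consider the event $B=\Omega\cap\{\cE>\eta,\ \iota\leq M,\ \Gamma\leq G\}$. On $B$, the coefficient of $|z|$ in \eqref{eq:zode} has integral at most
\[
 K=2G+4\sqrt M+C_0 .
\]
Let $h_0=he^{-K}/2$ and $J=\lfloor\log_2(h/h_0)\rfloor$. Set $\alpha_j=2^{-j}h/\sqrt\lambda$ and $H^2=\sum_{j=0}^JH_{\alpha_j}^2$. Whenever $h_0\leq|z|\leq h$, one of the $\alpha_j$ satisfies \eqref{eq:alpha}. So \eqref{eq:zode} holds in this range with $H$ in place of $H_\alpha$.

On $B$, let $\tau_1$ be the first time at which $|z|=h$, and let $\tau_0$ be the last earlier time at which $|z|=h_0$. Gr\"onwall's lemma on $[\tau_0,\tau_1]$ gives
\[
 \frac h2\leq10\sqrt Ne^{K+2\lambda}\int_0^\Lambda H(Y_\tau,\tau)\,d\tau .
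\]
We square this inequality, integrate over $B$, and use \eqref{eq:Halpha}. The result is
\[
 \Pp(B)\leq CN\Lambda h^{-2}(J+1)\,e^{2K+4\lambda}\cL .
\]
Since $J+1\leq Ce^K$, this and \eqref{eq:Omega} prove \eqref{eq:mono1}.

For \eqref{eq:mono2}, take $M=(1+I(t_*))/\eta$ and $G=\sqrt{\Lambda M}$. By Proposition~\ref{prop:info}, each of the events $\{\iota>M\}$ and $\{\Gamma>G\}$ has probability at most $\eta$. Finally, $\sqrt M\leq CG$ because $\Lambda\geq\frac12\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proof-gauss}
In this subsection, constants may depend on $t_*$, $T$ and $\gamma$, but not on $d$.

\medskip
\noindent\textbf{Step 1 (Coordinates in which the exact flow is at rest).}
The exact score is $s=-x/(1+2t)$. Put
\[
 \xi=\frac x{\sqrt{1+2t}},\qquad a(t)=\frac1{2t}-\frac1{1+2t},\qquad \vartheta=\int_t^Ta(r)\,dr\in[0,\Theta].
\]
Then $\cI=d\Theta$. For a smooth function $\Psi(\xi,\vartheta)$, consider the gradient field
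\[
 s_\theta=s+a(t)\sqrt{1+2t}\;\nabla\Psi(\xi,\vartheta).
\]
Its trajectories solve $d\xi/d\vartheta=\nabla\Psi$, and the initial point has the standard Gaussian law $\mathsf g$. A direct computation gives
\[
 \nabla_xs_\theta+\frac{\Id}{2t}=a\,(\Id+\nabla^2\Psi),\qquad
 \cL\leq\frac1{2t_*}\int_0^\Theta\!\int|\nabla\Psi|^2\,d\mathsf g\,d\vartheta .
\]
Thus \eqref{eq:LY} means $\tr\nabla^2\Psi\geq-d$, and \eqref{eq:H} means $\nabla^2\Psi\succeq-\Id$. Both conditions are preserved by mollification and by multiplication by a number in $[0,1]$. All mollifiers below are even and compactly supported. A \emph{pulse} is a smooth function of $\vartheta$ with values in $[0,1]$ and compact support in $(0,\Theta)$.

\medskip
\noindent\textbf{Step 2 (Proof of (i)).}
Here $\Psi$ depends on three coordinates only, and we write $\xi\in\R^3$. Fix $\gamma'\in(\gamma,1)$, and let
\[
 \varrho=e^{-\gamma'\cI/3},\qquad h=\varrho^{3/2},\qquad r=h\varrho,\qquad v=e^{\sqrt d}.
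\]
Choose pulses $\chi_1$ and $\chi_2$ independent of $d$, with $\int\chi_1=\gamma'\Theta$ and $\int\chi_2>0$, such that $\chi_2$ starts after $\chi_1$ ends.

During the first pulse, let $\Psi$ be $\chi_1$ times a mollification of $-\frac d6\dist(\xi,h\mathbb Z^3)^2$. The squared distance minus $|\xi|^2$ is concave, so $\tr\nabla^2\Psi\geq-d$. The loss is at most $Cd^2h^2=Cd^2\varrho^3$. Away from the boundaries of the lattice cells, the flow contracts toward the nearest lattice point by the total factor $\varrho$. We take the mollification radius so small that the remaining seeds have probability at most $1/(2d)$. All other seeds end within $\sqrt3\,r/2$ of the lattice.

For the second pulse, set $Q=12vr^2$ and
\[
 P(\xi)=-Q\Big(\frac1{|\xi|}+\frac{4|\xi|^2}{h^3}-\frac3h\Big),\qquad 0<|\xi|\leq h/2 .
\]
This radial function is increasing, vanishes together with its gradient at $|\xi|=h/2$, and has Laplacian $-24Q/h^3$. Also $|\nabla P|\leq Q/|\xi|^2$. Write $P_r$ for its value at radius $r$. For large $d$,
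\[
 P_{2r}-P_r\geq\frac Q{3r}=4vr .
\]
Hence the affine function $L(\xi)=v\xi_1+P_r+vr$ satisfies $L\geq P$ on $B(0,r)$ and $L<P$ on $\partial B(0,2r)$.

Let $\bar P$ be the $h\mathbb Z^3$-periodic function equal to $\max(L,P)$ on $B(0,2r)$, to $P$ on the rest of $B(0,h/2)$, and to zero on the rest of the cell. It is Lipschitz, and its gradient is $ve_1$ on $B(0,r)$. A maximum of subharmonic functions is subharmonic. So, in the sense of distributions and for large $d$,
\[
 \tr\nabla^2\bar P\geq-24Q/h^3=-288\,v\varrho^{1/2}\geq-d .
\]
The mean of $|\nabla\bar P|^2$ over a cell is at most $Cv^2\varrho^3$. Mollify $\bar P$ at radius $r/10$, and take
\[
 \Psi(\xi,\vartheta)=\chi_2(\vartheta)\,\bar P\Big(\xi-ve_1\int_0^\vartheta\chi_2\Big).
\]
Every point within $\sqrt3\,r/2$ of the lattice is then translated by $ve_1\int\chi_2$.

For $h\leq1$, the Gaussian integral of a nonnegative $h\mathbb Z^3$-periodic function is at most $C$ times its mean. Therefore
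\[
 \cL\leq C(d^2+v^2)\,e^{-\gamma'\cI}\leq e^{-\gamma\cI}
\]
for large $d$. Initially $|\xi_1|\leq d$ with probability at least $1-1/(2d)$. This proves (i).

\medskip
\noindent\textbf{Step 3 (A cascade of coverings for (ii)).}
We contract the samples at successively larger scales. Each contraction is switched on only on a rare set, into which the preceding contraction has moved the samples.

Let $k=\lfloor d/2\rfloor$. By Rogers' theorem \cite{Rog}, for large $k$ there is a periodic discrete set $\mathcal C\subset\R^k$ whose closed unit balls cover $\R^k$ with average multiplicity at most $k\log k+k\log\log k+5k\leq k^2$. Define
\[
 \varphi=\tfrac12\big(1-\dist(\cdot,\mathcal C)^2\big).
\]
This function is nonnegative and $1$-Lipschitz, and $\varphi+|\cdot|^2/2$ is convex. For $0<\delta<1/2$, the set $\{\varphi\geq\delta\}$ has density at most $k^2(1-2\delta)^{k/2}\leq k^2e^{-k\delta}$.

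Let $n=\lfloor c_1\sqrt d\rfloor$ and $\Delta=\Theta/(4n+2)$. We fix $c_1>0$ so small that $k\Delta/40\geq4n$ for large $d$. Choose two disjoint blocks of $k$ coordinates. Let $\Pi_j:\R^d\to\R^k$ select the first block for even $j$ and the second for odd $j$. For $0\leq j\leq2n$, put
\[
 D_j=2^{j-n},\qquad \varphi_j(\xi)=\varphi\big(\Pi_j\xi/D_j-\omega_j\big).
\]
By averaging over a period cell, we can choose the shifts $\omega_j$ so that
\begin{equation}\label{eq:rare}
 \mathsf g\{\varphi_j\geq\Delta/40\}\leq k^2e^{-4n}.
\end{equation}
Define $\tilde\varphi_j$ in the same way from a mollification of $\varphi$ at radius at most $\Delta/40$, to be fixed below. Then $|\tilde\varphi_j-\varphi_j|\leq\Delta/40$.

Let $g$ be a smooth convex function with $g=0$ on $(-\infty,\Delta/4]$ and $g'=1$ on $[\Delta/3,\infty)$. Set
\[
 \Psi_0=D_0^2\,\tilde\varphi_0,\qquad
 \Psi_j=D_{j-1}^2\;g\big(4\tilde\varphi_j+\tilde\varphi_{j-1}\big),\quad 1\leq j\leq2n .
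\]
The two blocks are orthogonal, $0\leq g'\leq1$ and $g''\geq0$. Hence, for $j\geq1$,
\[
 \nabla^2\Psi_j\succeq g'\,\nabla^2\big(D_j^2\tilde\varphi_j+D_{j-1}^2\tilde\varphi_{j-1}\big)\succeq-\Id,
\]
and also $\nabla^2\Psi_0\succeq-\Id$. Take $\Psi=\sum_j\chi_j(\vartheta)\Psi_j$, where $\chi_0,\dots,\chi_{2n}$ are successive pulses with disjoint supports and $\int\chi_j=\Delta$. Then \eqref{eq:H} holds.

We have $|\nabla\Psi_0|^2\leq4^{-n}$. For $j\geq1$, we have $|\nabla\Psi_j|^2\leq2\cdot4^n$, and $\nabla\Psi_j$ vanishes unless $\varphi_j\geq\Delta/40$ or $\varphi_{j-1}\geq\Delta/40$. By \eqref{eq:rare},
\[
 \cL\leq C\big(4^{-n}+4^nk^2e^{-4n}\big)\leq e^{-c\sqrt d}.
\]

\medskip
\noindent\textbf{Step 4 (Trajectories of the cascade).}
First consider an ideal motion. During pulse $j$, the block $\Pi_j\xi$ moves straight toward its nearest point in $D_j(\mathcal C+\omega_j)$, with velocity $\chi_j$ times the difference. For $j\geq1$, the block $\Pi_{j-1}\xi$ does the same for the set with index $j-1$. During the pulse, the distances to these points are multiplied by $e^{-\Delta}$.

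Each stage is a piecewise affine map with invertible linear parts. So almost every seed starts every stage inside open Voronoi cells. By convexity, it stays at a positive distance from the boundaries of these cells throughout the stage.

Since the unit balls cover $\R^k$, at the end of pulse $j$ we have, for large $d$,
\begin{equation}\label{eq:deep}
 \varphi_j\geq\tfrac12(1-e^{-2\Delta})\geq\Delta/2 .
\end{equation}
This inequality persists during pulse $j+1$. As $\varphi_{j+1}\geq0$, throughout that pulse
\[
 4\tilde\varphi_{j+1}+\tilde\varphi_j\geq\Delta/2-\Delta/8>\Delta/3,
\]
so that $g'=1$. Inside a cell, $\varphi$ is quadratic, and mollification does not change its gradient away from the boundary. We now fix the mollification radius so small that the ideal motion solves $d\xi/d\vartheta=\nabla\Psi$ with probability at least $1-1/d$.

For these seeds, the final point $\xi$ satisfies \eqref{eq:deep} with $j=2n$. The ball of radius $\sqrt{2d}$ has Gaussian measure at least $1/2$. By \eqref{eq:rare}, it contains a point at which $\varphi_{2n}<\Delta/40$. Since $\varphi_{2n}$ is $2^{-n}$-Lipschitz,
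\[
 |X^\theta_{t_*}|\geq|\xi|\geq2^n\Delta/4-\sqrt{2d}\geq e^{c\sqrt d}
\]
for some $c>0$ and all large $d$. This proves (ii). \qed

\section{Conclusions and perspectives}\label{sec:conclusion}

The Li--Yau inequality turns the score-matching loss into a guarantee for deterministic generation. The strength of the guarantee is set by how far the exact score is from equality. A learned flow can spend that deficit on compression, and the mean deficit is the information generated. In the regime \eqref{eq:regime}, this makes $e^{-\cI}$ the critical loss. Monotonicity of the denoiser is a much more effective constraint, but it still does not make a polynomially small loss sufficient.

These are worst-case statements in continuous time. The unfavorable scores vary on very small scales, and we do not claim that training produces them. The lower bounds limit what can be certified from the loss and from a penalty that vanishes under \eqref{eq:LY}. They do not concern the minimizers of a two-sided penalty, such as the quadratic one in \cite{LZ}.

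Three questions remain open. The first is the exact exponent in Corollary~\ref{cor:fixed}. The second is a threshold for monotone denoisers that is sharp for each data law; our lower bound is for Gaussian data and does not identify the constant. The third is the effect of time discretization, since the cascade of Theorem~\ref{thm:gauss} uses about $\sqrt d$ successive stages.

\end{document}
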